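# Affine-invariant sensitivity analysis for high-dimensional outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a code $Y=f(X_1,\dots,X_p)\in\mathbb R^k$ with independent inputs. Write $\Sigma$ and $C_{\bf u}$ for the covariance matrices of $Y$ and of $\mathbb E(Y|X_{\bf u})$. An index built on these matrices, and unaffected by rotations and changes of units, is a function of the eigenvalues of $\Sigma^{-1}C_{\bf u}$. Their mean $T^{\bf u}$ was introduced by Gamboa, Janon, Klein and Lagnoux, who set it aside, in part because it involves $\Sigma^{-1}$. We determine what it costs to estimate. Our only assumption is a bound $L$ on the squared Mahalanobis distance from $Y$ to its mean. Over all adaptive designs, accuracy $\varepsilon$ takes of the order of $L\log(1/\varepsilon)+L/(k\varepsilon^2)$ runs. With $\lambda L$ runs and $k$ large, the minimax risk is $e^{-\lambda}$ up to absolute constants, both for $T^{\bf u}$ and for the whole spectrum. In particular the empirical covariance need not be invertible, and no method can extrapolate to the directions that have not been observed.

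**Keywords:** sensitivity analysis, Sobol indices, vector output, canonical correlations, minimax estimation.

**Mathematics Subject Classification:** 62G05, 62C20, 62H20.

## 1 Introduction

Sobol indices [20] rank the inputs of a numerical model by the share of the output variance that they explain. They are usually estimated by the Pick and Freeze method [12]. Vector outputs were treated through principal components in [5, 15], and a general framework was given in [10]; see [19] for recent computational work. Two invariant indices appear in [10]:
$$S^{\bf u}=\frac{\operatorname{Tr}C_{\bf u}}{\operatorname{Tr}\Sigma},\qquad T^{\bf u}=\frac1k\operatorname{Tr}(\Sigma^{-1}C_{\bf u}).$$
The first has a complete estimation theory there, but depends on the units of the output coordinates. The second does not depend on them. No estimator is given for it, and the inversion of $\Sigma$ is named as its major drawback.

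Existing tools address this difficulty in three situations.

* If $L$ bounds the squared Mahalanobis norm, of the order of $L\log k$ observations make the empirical covariance accurate in operator norm [2, 7, 18]. Its inverse can then be used, and its bias corrected as in [16]. See [9] on the bias of such inverses.
* With fewer observations, random matrix theory describes empirical canonical correlations of Gaussian vectors [3, 22]. Moment methods recover covariance spectra for linear images of independent coordinates [13] (see also [6]), and explained variances when the covariance is well conditioned [14]. The output of a nonlinear code need have none of these properties.
* For categorical data, polynomial approximation extrapolates to the symbols that were never observed [11, 21, 23]. The error then tends to zero even if the sample size is only proportional to the number of symbols.

This paper has two aims. The first is to estimate $T^{\bf u}$, and all the eigenvalues of $\Sigma^{-1}C_{\bf u}$, with no assumption of smoothness, conditioning or independence of the output coordinates. The second is to show that the resulting rates cannot be improved by any design. The last two situations above suggest that $\lambda L$ runs might give a vanishing error as $k\to\infty$. They do not: the minimax risk is of order $e^{-\lambda}$, the proportion of coupons that a collector would still be missing. To our knowledge, neither the upper nor the lower bound was known.

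Section 2 gives two examples. The indices and the main theorems are in Section 3. In Section 4 we build the estimator of $T^{\bf u}$, and in Section 5 we prove the lower bounds. Section 6 treats the whole spectrum.

## 2 Motivation

**Example 2.1.** Let $Y=(X_1,\,X_1+aX_2)$, with standard Gaussian inputs and $a\ne0$. Then $S^{\bf 1}=2/(2+a^2)$ is close to $1$ for small $a$, and standardizing the two coordinates does not change this. Yet their difference is driven by $X_2$ alone. The eigenvalues of $\Sigma^{-1}C_{\bf 1}$ are $1$ and $0$ for every $a$, and so they detect it.

**Example 2.2.** For each $j\le k$, let $Y=\pm e_j$ with probability $1/L$, and let $Y=0$ otherwise. The input $X_1$ selects $j$. It also tosses a fair coin, which decides whether the sign is read from $X_1$ or from $X_2$. All the eigenvalues of $\Sigma^{-1}C_{\bf 1}$ equal $1/2$.

Take $\lambda L$ Pick and Freeze pairs. The empirical eigenvalues suffer from two errors. A proportion close to $e^{-\lambda}$ of the coordinates is never observed. Each of the others is observed about $\lambda$ times, so its eigenvalue is off by about $\lambda^{-1/2}$. We shall see that for general models the second error can be removed, while the first cannot.

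## 3 Canonical Sobol indices

### 3.1 Definition of the indices

Let $Y=f(X_1,\dots,X_p)\in\mathbb R^k$ be square integrable, with independent inputs and invertible covariance $\Sigma$. Fix a nonempty proper subset ${\bf u}$ of $\{1,\dots,p\}$. Let $Y^{\bf u}$ be the output obtained by keeping $X_{\bf u}$ and resampling the other inputs. Then
$$C_{\bf u}=\operatorname{Cov}\big(\mathbb E(Y|X_{\bf u})\big)=\operatorname{Cov}(Y,Y^{\bf u}),\qquad 0\preceq C_{\bf u}\preceq\Sigma .$$

**Definition 3.1.** The *canonical Sobol indices* $s_1\ge\dots\ge s_k$ are the eigenvalues of $\Sigma^{-1/2}C_{\bf u}\Sigma^{-1/2}$. Their mean is $T^{\bf u}$.

The numbers $s_1$ and $s_k$ are the largest and smallest scalar Sobol indices of a nonzero linear functional of $Y$.

**Remark 3.1.** Isometries and diagonal scalings generate the linear group, and a linear map takes $(\Sigma,C_{\bf u})$ to $(I,\operatorname{diag}(s))$. So every function of $(\Sigma,C_{\bf u})$ with both invariances is a function of $s$. If it is also linear in $C_{\bf u}$, and equals $1$ when $C_{\bf u}=\Sigma$, then it is $T^{\bf u}$.

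### 3.2 Main results

The *leverage* of the output and its tail are
$$\ell=(Y-\mathbb EY)^\top\Sigma^{-1}(Y-\mathbb EY),\qquad \tau_L=\frac1k\,\mathbb E\big(\ell\,1_{\{\ell>L\}}\big).$$
Both are affine invariant, and $\mathbb E\ell=k$. For an integer $L\ge2k$, let $\mathcal F(k,L)$ be the class of measurable models with uniform inputs on $[0,1]^p$, invertible covariance, and $\ell\le L$ almost surely.

A *procedure* evaluates $f$ exactly at $n$ points and returns an estimate. It may be randomized, and each point may depend on the previous outputs. With infima over all procedures, set
$$\mathcal R_T=\inf\sup_{\mathcal F(k,L)}\mathbb E|\hat T-T^{\bf u}|,\qquad
\mathcal R_s=\inf\sup_{\mathcal F(k,L)}\mathbb E\,\frac1k\sum_{j=1}^k|\hat s_j-s_j| .$$
Clearly $\mathcal R_T\le\mathcal R_s\le1$. The symbol $\lesssim$ hides absolute constants only.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for all $k\ge1$, $L\ge2k$ and $n\ge1$,*
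$$\min\Big\{1,\;e^{-n/L}+\sqrt{\tfrac{L}{kn}}\Big\}\;\lesssim\;\mathcal R_T\;\lesssim\;e^{-cn/L}+\sqrt{\tfrac{L}{kn}} .$$
*Hence, for $\varepsilon$ below an absolute constant, the least $n$ for which $\mathcal R_T\le\varepsilon$ is of order*
$$L\log(1/\varepsilon)+\frac{L}{k\varepsilon^2}.$$

In high dimension the constant in the exponent can be identified, and the whole spectrum is no harder than its mean.

**Theorem 3.2.** *For every $\lambda>0$ there is $k_0$ such that, for $k\ge k_0$, $L\ge2k$ and $n=\lceil\lambda L\rceil$,*
$$e^{-\lambda}\lesssim\mathcal R_T\le\mathcal R_s\lesssim e^{-\lambda}.$$
*For every Lipschitz $\varphi:[0,1]\to\mathbb R$, the minimax risk for $k^{-1}\sum_j\varphi(s_j)$ lies, up to absolute constants, between $(\max\varphi-\min\varphi)\,e^{-\lambda}$ and $\operatorname{Lip}(\varphi)\,e^{-\lambda}$.*

Thus for fixed $\varepsilon$ and large $k$, the optimal number of runs is $L\,(\log(1/\varepsilon)+O(1))$.

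The upper bounds are attained by non-adaptive, affine-invariant procedures. We prove them for arbitrary independent inputs and without assuming $\ell\le L$, at the price of an additional term of order $(n/L)\,\tau_L$.

### 3.3 Notation

We write $\|\cdot\|_1$ for the trace norm of a matrix or the $\ell^1$ norm of a vector, and $\|\cdot\|_2$ for the Frobenius norm. The square root of the pseudo-inverse of $A\succeq0$ is $A^{+/2}$. The vector of decreasing eigenvalues of a symmetric matrix $B$ is $s(B)$.

We use the min-max principle and the following classical inequalities for symmetric matrices [4]:

* $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$ (Golden and Thompson);
* $\|s(A)-s(B)\|_1\le\|A-B\|_1$ (Lidskii);
* if $H$ is an orthogonal projector of rank $r$, then $\operatorname{Tr}(HA)$ is at most the sum of the $r$ largest eigenvalues of $A$ (Ky Fan).

If $-A\preceq B\preceq A$, put $\Gamma(A,B)=A^{+/2}BA^{+/2}$. This is a contraction, and $B=A^{1/2}\Gamma(A,B)A^{1/2}$. For any contraction $\Gamma$ and any $0\preceq D\preceq I$,
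$$\|\Gamma-D^{1/2}\Gamma D^{1/2}\|_1\le2\|I-D^{1/2}\|_1\le2\operatorname{Tr}(I-D).\tag{1}$$

## 4 Estimation of $T^{\bf u}$

We work with a general pair $(Z,Z')$ of identically distributed vectors in $\mathbb R^d$, with $\mathbb EZZ^\top$ invertible. The data are $n_0$ copies of $Z$ and $2N$ copies of $(Z,Z')$, all independent. Our estimators will be invariant under invertible linear maps, so in the analysis we may assume $\mathbb EZZ^\top=I$. For an integer $M\ge d$, set
$$C=\tfrac12\mathbb E(ZZ'^\top+Z'Z^\top),\qquad \tau=\mathbb E\|Z\|^21_{\{\|Z\|^2>M\}},\qquad\mu=n_0/M .$$

For sensitivity analysis, take $Z=(1,Y)$, $Z'=(1,Y^{\bf u})$, $d=k+1$ and $M=L+1$. After normalization, $\|Z\|^2=1+\ell$, so that
$$s(C)=(1,s_1,\dots,s_k),\qquad\tau\le2k\tau_L .\tag{2}$$
The data then cost $n_0+4N$ runs.

### 4.1 The whitening step

Let $S=M^{-1}\sum_{i\le n_0}Z_iZ_i^\top$. This matrix may be singular, and we have no scale with which to regularize it. Instead, we discard the observations that the first sample represents badly. Set
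$$h(z)=\min\Big\{\sum_ic_i^2:\ z=\sum_{i\le n_0}c_iZ_i\Big\}\in[0,\infty].$$
On the range of $S$ we have $h(z)=z^\top(MS)^+z$. For a threshold $\kappa$, define
$$G=\{h\le\kappa\},\qquad W(z)=(\kappa MS)^{+/2}z\,1_G(z).$$
Then $\|W\|\le1$. An invertible linear change of coordinates preserves $G$ and the inner products of the vectors $W(z)$, so it acts on these vectors by an isometry.

Transform the $i$-th pair into $(W_i,W_i')$, and put
$$A_i=\tfrac12(W_iW_i^\top+W_i'W_i'^\top),\qquad B_i=\tfrac12(W_iW_i'^\top+W_i'W_i^\top).$$
These matrices satisfy
$$\operatorname{Tr}A_i\le1,\qquad-A_i\preceq B_i\preceq A_i.\tag{3}$$
Let $A$ and $B$ be their expectations given the first sample. Set $a_*=1/(6\mu\kappa M)$, and let $b$ be the number of eigenvalues of $A$ below $a_*$.

**Proposition 4.1.** *Let $\mu\ge8$. Suppose that either*

* *(a) $n_0$ is even, $\kappa=136/\mu$ and $\gamma=1/6$; or*
* *(b) $\kappa=17\mu^2$ and $\gamma=1$.*

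*Then*
$$\mathbb E\,\|s(C)-s(\Gamma(A,B))\|_1+\mathbb E\,b\;\lesssim\;d\,e^{-\gamma\mu}+\mu\tau .$$

*Proof.* Split the first sample into batches of sizes $n_1$ and $n_2$, and choose parameters as follows.

| | $n_2$ | $\delta$ | $\beta$ | $\theta$ |
|---|---|---|---|---|
| (a) | $n_0/2$ | $\mu/8$ | $1$ | $1$ |
| (b) | $M$ | $1/\mu$ | $\mu$ | $\mu$ |

In both cases $\kappa=17\beta/\delta$. Let $S_1$ be the contribution of the first batch to $S$. Write $Z^\circ=Z1_{\{\|Z\|^2\le M\}}$ and $\Sigma^\circ=\mathbb EZ^\circ Z^{\circ\top}$. Then $\Sigma^\circ\preceq I$ and $\operatorname{Tr}(I-\Sigma^\circ)=\tau$.

**Step 1: counting extreme eigenvalues.** We use the exponential method of [2]. By convexity, for every real $x$,
$$\exp(xZ^\circ Z^{\circ\top}/M)\preceq I+(e^x-1)Z^\circ Z^{\circ\top}/M .$$
Apply the Golden–Thompson inequality one observation at a time, with $x=1$. For $m\le n_0$ this gives
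$$\mathbb E\operatorname{Tr}\exp\Big(M^{-1}\sum_{i\le m}Z_i^\circ Z_i^{\circ\top}\Big)\le d\,e^{2\mu}.\tag{4}$$
The expected number of $i\le n_0$ with $Z_i\neq Z_i^\circ$ is at most $\mu\tau$, and each of them adds a matrix of rank one. Hence the number $r_+$ of eigenvalues of $S$ above $3\mu$ satisfies
$$\mathbb Er_+\le d\,e^{-\mu}+\mu\tau.\tag{5}$$

Next, let $F$ be spanned by the eigenvectors of $\Sigma^\circ$ with eigenvalue at least $1-1/\mu$. Its codimension is at most $\mu\tau$. Let $S_F$ be the compression to $F$ of $M^{-1}\sum_{i\le n_1}Z_i^\circ Z_i^{\circ\top}$. The same argument with $x=-\theta$ gives
$$\mathbb E\operatorname{Tr}e^{-\theta S_F}\le d\exp\Big(-\frac{n_1}{M}\Big(1-\frac1\mu\Big)(1-e^{-\theta})\Big).$$
Let $r$ be the number of eigenvalues of $S_1$ below $\delta$. By the min-max principle, $r\le\operatorname{codim}F+e^{\theta\delta}\operatorname{Tr}e^{-\theta S_F}$. Therefore
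$$\mathbb Er\le\mu\tau+d\exp\Big(1+\theta\delta-\frac{n_1}M(1-e^{-\theta})\Big)\lesssim\mu\tau+d\,e^{-\gamma\mu}.\tag{6}$$

**Step 2: few observations are discarded.** The $r$ small eigenvalues may be arbitrarily small, so (6) alone does not control $h$. We use the second batch to cancel the component of a new observation along them. Exchangeability of leverage scores is exploited in a related way in [8].

Let $\Pi$ be the projector onto the eigenvectors of $S_1$ with eigenvalue below $\delta$. Let $V_1,\dots,V_{m}$, with $m=n_2+1$, be the truncated vectors $Z_i^\circ$ of the second batch, followed by a fresh copy of $Z^\circ$. Let $\mathbf V$ be the matrix with these rows. Let $H$ be the orthogonal projector of $\mathbb R^m$ onto the column space of $\mathbf V\Pi$. Its rank is at most $r$.

Put $U_j=\sum_iH_{ji}V_i$. Since $(I-H)\mathbf V\Pi=0$, we have $\Pi(V_j-U_j)=0$. Call the index $j$ *good* if
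$$H_{jj}\le\frac1{2+2\delta}\qquad\text{and}\qquad\|U_j\|^2\le\beta M .$$
If $m$ is good, write
$$V_m=\sum_{i<m}\frac{H_{mi}}{1-H_{mm}}V_i+\frac{V_m-U_m}{1-H_{mm}} .$$
The squared coefficients in the sum add up to $H_{mm}/(1-H_{mm})\le1/\delta$. The last term lies in the kernel of $\Pi$ and has squared norm at most $16\beta M$. It is therefore a combination of the first batch whose squared coefficients add up to at most $16\beta/\delta$. Thus $h(V_m)\le17\beta/\delta=\kappa$.

It remains to count the indices that are not good. First, $\sum_jH_{jj}\le r$. Second, with $S'=\mathbf V^\top\mathbf V/M$, Ky Fan's inequality and $x\le3\mu+e^{x-3\mu}$ give
$$\frac1M\sum_j\|U_j\|^2=\frac1M\operatorname{Tr}(H\mathbf V\mathbf V^\top)\le3\mu r+\operatorname{Tr}e^{S'-3\mu I}.$$
Given the first batch, all the indices have the same probability of being good. By (4),
$$\mathbb P(Z^\circ\notin G)\le\frac1{n_2}\Big[\Big(2+2\delta+\frac{3\mu}\beta\Big)\mathbb Er+\frac{d\,e^{-\mu}}\beta\Big].$$
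Set $\Delta=\tau+M\,\mathbb P(Z^\circ\notin G\,|\,Z_1,\dots,Z_{n_0})$. In both cases $(M/n_2)(2+2\delta+3\mu/\beta)\le7$. So (6) yields
$$\mathbb E\Delta\lesssim d\,e^{-\gamma\mu}+\mu\tau.\tag{7}$$

**Step 3: effect on the spectrum.** Condition on the first sample. Let $\Sigma_G$ and $C_G$ be the analogues of $\mathbb EZZ^\top$ and $C$ for the pair $(Z1_G(Z),Z'1_G(Z'))$. Then $\Sigma_G\preceq I$ and $\operatorname{Tr}(I-\Sigma_G)\le\Delta$. Distinguishing whether or not $\max(\|Z\|^2,\|Z'\|^2)\le M$, we also get
$$\|C-C_G\|_1\le\mathbb E\big(\|Z\|\|Z'\|\,1_{\{Z\notin G\text{ or }Z'\notin G\}}\big)\le2\Delta .$$
By (1), $\|C-\Gamma(\Sigma_G,C_G)\|_1\le4\Delta$.

With $J=(\kappa MS)^{+/2}$ we have $A=J\Sigma_GJ$ and $B=JC_GJ$. The map $J$ is injective on the range of $\Sigma_G$, which lies in that of $S$. Hence the partial isometry $A^{+/2}J\Sigma_G^{1/2}$ conjugates $\Gamma(\Sigma_G,C_G)$ to $\Gamma(A,B)$, and these two matrices have the same spectrum. By Lidskii's inequality,
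$$\|s(C)-s(\Gamma(A,B))\|_1\le4\Delta .$$

Finally, $A$ has the same spectrum as $\Sigma_G^{1/2}J^2\Sigma_G^{1/2}$. Consider the vectors $x$ such that

* $x$ lies in the span of the eigenvectors of $\Sigma_G$ with eigenvalue at least $1/2$, and
* $\Sigma_G^{1/2}x$ is orthogonal to the eigenvectors of $S$ with eigenvalue above $3\mu$.

They form a subspace of codimension at most $2\Delta+r_+$, on which $\|J\Sigma_G^{1/2}x\|^2\ge a_*\|x\|^2$. Thus $b\le2\Delta+r_+$, and (5) and (7) conclude the proof. $\square$

### 4.2 The inversion step

We invert $A$ through the stochastic Neumann series of [1], with iterate averaging in the spirit of [17]. Define
$$P_0=0,\qquad P_t=(I-A_t)P_{t-1}+I,\qquad\hat B=\frac1N\sum_{i=N+1}^{2N}B_i .$$
For real weights $w_0,\dots,w_{N-1}$, put
$$\Theta=\operatorname{Tr}\Big(\hat B\sum_{t<N}w_tP_t\Big),\qquad\psi(a)=\sum_{t<N}w_t\big(1-(1-a)^t\big).$$
The statistic $\Theta$ is invariant under isometries, as required.

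**Lemma 4.2.** *Let $(A_i,B_i)$ be i.i.d. pairs of symmetric matrices satisfying (3), with means $(A,B)$. Let $a_1,\dots,a_d$ be the eigenvalues of $A$, and suppose that $|w_t|\le\omega/N$. Then*
$$\mathbb E\Theta=\operatorname{Tr}\big(\Gamma(A,B)\psi(A)\big),\qquad\operatorname{Var}\Theta\le4\omega^2\sum_{j=1}^d\min\Big\{1,\frac1{Na_j}\Big\}.$$

*Proof.* Put $D=I-A$, $R_t=\sum_{l<t}D^l$ and $R=R_N$. Then $\mathbb EP_t=R_t\preceq R$ and $AR_t=I-D^t$. This gives the mean.

Fix a vector $v$ and let $x_t=P_tv$. Since $0\preceq A_t\preceq I$,
$$\|x_t\|^2=\|(I-A_t)x_{t-1}\|^2+2\langle v,x_t\rangle-\|v\|^2\le\|x_{t-1}\|^2-x_{t-1}^\top A_tx_{t-1}+2\langle v,x_t\rangle .$$
Taking expectations and summing over $1\le t\le N$, we get
$$\sum_{t<N}\mathbb E\,P_t^\top AP_t\preceq2NR.\tag{8}$$
By (3) and the Cauchy–Schwarz inequality, for any fixed matrix $Q$,
$$\mathbb E(\operatorname{Tr}A_iQ)^2\le\|A^{1/2}Q\|_2^2,\qquad\mathbb E(\operatorname{Tr}B_iQ)^2\le\|A^{1/2}Q\|_2^2.\tag{9}$$

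Let $\bar P=\sum_tw_tP_t$, which is independent of $\hat B$. By (9) and then (8),
$$\mathbb E\operatorname{Var}(\Theta|\bar P)\le\frac1N\mathbb E\|A^{1/2}\bar P\|_2^2\le\frac{\omega^2}{N^2}\sum_{t<N}\mathbb E\|A^{1/2}P_t\|_2^2\le\frac{2\omega^2}N\operatorname{Tr}R .$$

Next, $P_t-R_t=-\sum_{i=1}^tD^{t-i}(A_i-A)P_{i-1}$. Hence
$$\operatorname{Tr}(B\bar P)-\mathbb E\Theta=-\sum_{i=1}^{N-1}\operatorname{Tr}\big((A_i-A)P_{i-1}BQ_i\big),\qquad Q_i=\sum_{t=i}^{N-1}w_tD^{t-i}.$$
The summands are martingale differences, and $Q_i^2\preceq(\omega/N)^2R^2$. By (9) and (8) again,
$$\operatorname{Var}\operatorname{Tr}(B\bar P)\le\frac{\omega^2}{N^2}\sum_i\mathbb E\|A^{1/2}P_{i-1}BR\|_2^2\le\frac{2\omega^2}N\operatorname{Tr}(R\,BRB\,R).$$
Write $\Gamma=\Gamma(A,B)$. As $AR\preceq I$, we have $BRB=A^{1/2}\Gamma(AR)\Gamma A^{1/2}\preceq A$. So the last trace is at most $\operatorname{Tr}(AR^2)\le\operatorname{Tr}R$.

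Adding the two bounds gives $\operatorname{Var}\Theta\le4\omega^2\operatorname{Tr}R/N$. The eigenvalues of $R$ are at most $\min\{N,1/a_j\}$. $\square$

### 4.3 Proof of the upper bound in Theorem 3.1

The bound is trivial if $n<40L$. Otherwise take $n_0=2\lfloor n/4\rfloor$ and $N=2\lfloor n/16\rfloor$. Then $n_0+4N\le n$ and $\mu\ge8$. Use case (a) of Proposition 4.1, for which $a_*=1/(816M)$.

Take $w_t=2/N$ for $t\ge N/2$, and $w_t=0$ otherwise. Then $\omega=2$ and $|1-\psi(a)|\le e^{-Na/2}$. Given the first sample, Lemma 4.2 yields
$$\mathbb E\big|\Theta-\operatorname{Tr}\Gamma(A,B)\big|\le b+d\,e^{-Na_*/2}+4\sqrt{b+d/(Na_*)} .$$
Since $b$ is an integer, $\sqrt b\le b$. Let $\hat T=(\Theta-1)/k$, clipped to $[0,1]$. Proposition 4.1 and (2) give, for every model,
$$\mathbb E|\hat T-T^{\bf u}|\lesssim e^{-cn/L}+\sqrt{\frac L{kn}}+\frac nL\,\tau_L .\qquad\square$$

## 5 About optimality

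### 5.1 From adaptive designs to samples

We may assume that $1\in{\bf u}$ and $2\notin{\bf u}$. A *table* is a finite list of entries $(v_a,t_a)\in\mathbb R^k\times\{0,1\}$ with rational probabilities $\pi_a$. We call $t_a$ the type of the entry.

Let $q$ be a common denominator of the $\pi_a$. Cut $[0,1)$ into $q$ equal cells, and label them uniformly at random so that exactly $q\pi_a$ cells have label $a$. Let $a(x_1)$ be the label of the cell containing $2x_1\bmod1$. Let $\xi$ equal $-1$ on $[0,1/2)$ and $1$ on $[1/2,1]$. With $a=a(x_1)$, define
$$f(x)=\begin{cases}\xi(x_1)\,v_a&\text{if }t_a=1,\\ \xi(x_2)\,v_a&\text{if }t_a=0.\end{cases}$$
For every labelling,
$$\mathbb EY=0,\qquad\Sigma=\sum_a\pi_av_av_a^\top,\qquad C_{\bf u}=\sum_a\pi_at_av_av_a^\top .$$

**Lemma 5.1.** *Consider two tables, with possibly random vectors, whose models belong almost surely to $\mathcal F(k,L)$. Suppose that a real parameter is constant under each table, and that its two values differ by $g$. Let $\mathrm{TV}$ be the total variation distance between the two laws of $n$ draws $(a,v_a,t_a)$, the labels $a$ being i.i.d. with law $\pi$. Then the minimax risk of estimating the parameter with $n$ runs is at least $g(1-\mathrm{TV})/2$.*

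*Proof.* A run is determined by its input point and the entry of one cell. Give the procedure that entry. Whatever its strategy, the labels of the successive new cells are drawn without replacement, independently of the vectors. They can be coupled with i.i.d. labels, with failure probability at most $n^2/q$. Apply Le Cam's two-point inequality, and let $q\to\infty$. $\square$

### 5.2 Unobserved directions

**Proposition 5.2.** *Let $\lambda=n/L$ and suppose that $ke^{-\lambda}\ge160$. For continuous $\varphi$, the minimax risk for $k^{-1}\sum_j\varphi(s_j)$ is $\gtrsim(\max\varphi-\min\varphi)\,e^{-\lambda}$.*

*Proof.* We build two groups of vectors, and attach $r$ extra dimensions to one group or the other. Let $r=\lfloor ke^{-\lambda}/8\rfloor$, and decompose
$$\mathbb R^k=\mathbb R^{d_0}\oplus\mathbb R^{d_1}\oplus\mathbb R^r,\qquad|d_0-d_1|\le1 .$$
For $i\in\{0,1\}$ and $j\le d_i+r$, let $g_{ij}\in\mathbb R^{d_i}$ and $h_{ij}\in\mathbb R^r$ be independent standard Gaussian vectors. Let $O$ be an independent Haar orthogonal matrix, and let $\eta>0$. Under hypothesis $\sigma\in\{0,1\}$, set
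$$v_{ij}=O\big(g_{ij}+\eta\,1_{\{i=\sigma\}}h_{ij}\big).$$

Fix rationals $\theta_0,\theta_1\in[0,1]$. The table gives probability $\theta_i/L$ to $(v_{ij},1)$ and probability $(1-\theta_i)/L$ to $(v_{ij},0)$. The remaining probability, $1-(k+r)/L\ge0$, goes to the zero vector.

Almost surely, the two groups span complementary orthogonal subspaces, and group $i$ spans one of dimension $d_i+r1_{\{i=\sigma\}}$. So $\Sigma$ is invertible. Since $\Sigma\succeq v_{ij}v_{ij}^\top/L$, the leverage is at most $L$. On the span of group $i$ we have $C_{\bf u}=\theta_i\Sigma$. Hence the two values of the parameter differ by
$$g=\frac rk\,|\varphi(\theta_1)-\varphi(\theta_0)|,\qquad\text{where }\frac rk\ge\frac{e^{-\lambda}}{16}.$$

The labels drawn have the same law under both hypotheses. Let $K_i$ be the number of vectors of group $i$ that are never drawn. Each group has at least $k/2$ vectors. Also $(1-1/L)^n\ge e^{-\lambda-\lambda/L}\ge e^{-\lambda}/2$, because $\lambda\le\log k$. Thus
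$$\mathbb EK_i\ge ke^{-\lambda}/4\ge\max\{2r,40\}.$$
The indicators that add up to $K_i$ are negatively correlated, so $\operatorname{Var}K_i\le\mathbb EK_i$. By Chebyshev's inequality, $K_0\geq r$ and $K_1\ge r$ with probability at least $4/5$.

Condition on labels for which this holds, so that at most $d_i$ distinct vectors of group $i$ are observed. Because $O$ is Haar distributed, the law of the observed vectors given their Gram matrix does not depend on $\sigma$.

The Gram matrix has two independent diagonal blocks, and is zero elsewhere. Block $i$ is a Wishart matrix with $d_i$ degrees of freedom, plus, if $i=\sigma$, an independent Wishart matrix multiplied by $\eta^2$. The first Wishart matrix has size at most $d_i$, so it has a Lebesgue density. Translations are continuous in $L^1$. Therefore the total variation distance between the two laws of the Gram matrix tends to $0$ with $\eta$.

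There are finitely many label sequences, so $\mathrm{TV}\le1/4$ for small $\eta$. Apply Lemma 5.1 and optimize over $\theta_0$ and $\theta_1$. $\square$

### 5.3 Proof of the lower bounds

Take the table giving probability $\theta/L$ to $(e_j,1)$ and $(1-\theta)/L$ to $(e_j,0)$, for $j\le k$, and the rest to the zero vector. Its leverage is at most $L$, and $T^{\bf u}=\theta$.

Compare $\theta=1/2$ with $\theta=1/2+\epsilon$, where $\epsilon$ is a rational number in $[\epsilon_0/2,\epsilon_0]$ and $\epsilon_0=\frac14\min\{1,\sqrt{L/(kn)}\}$. The $\chi^2$ divergence of one draw is $4k\epsilon^2/L$. So the Kullback–Leibler divergence of $n$ draws is at most $1/4$, and $\mathrm{TV}\le1/2$. By Lemma 5.1,
$$\mathcal R_T\gtrsim\min\{1,\sqrt{L/(kn)}\}.\tag{10}$$

Let $\lambda=n/L$. If $ke^{-\lambda}\ge160$, Proposition 5.2 with $\varphi(s)=s$ gives $\mathcal R_T\gtrsim e^{-\lambda}$. Otherwise $\lambda ke^{-2\lambda}\le160\lambda e^{-\lambda}\le64$, so $e^{-\lambda}\le8\sqrt{L/(kn)}$ and (10) suffices. This completes the proof of Theorem 3.1. The lower bounds of Theorem 3.2 follow from Proposition 5.2. $\square$

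## 6 Case of the whole spectrum

To obtain the exponent $1$, we spend all but $O(M)$ observations on the whitening step. The inversion must then be carried out with few observations, and we use signed weights for this. They increase the variance by a factor that does not depend on the dimension. This is the bias reduction principle behind [14, 21, 23].

### 6.1 Choice of the weights

**Lemma 6.1.** *Let $y_0,\eta>0$. There is $\omega$ such that, for all large $N$, there are weights with $|w_t|\le\omega/N$ and*
$$\sup_{0\le a\le1}\Big|\psi(a)-\frac{Na}{Na+y_0}\Big|\le\eta .$$

*Proof.* Let $\mathcal E$ be the space of continuous functions on $[0,\infty]$ that vanish at $0$. For $w$ continuous on $[0,1]$, put
$$\Psi_w(y)=\int_0^1w(x)(1-e^{-xy})\,dx .$$
Suppose that a finite signed measure $\nu$ on $(0,\infty]$ annihilates every $\Psi_w$. Then $\int(1-e^{-xy})\,\nu(dy)=0$ for $0<x<1$, and so for all $x>0$ by analyticity. The functions $1-e^{-xy}$, $x>0$, span an algebra that is dense in $\mathcal E$ by the Stone–Weierstrass theorem. Hence $\nu=0$.

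By the Hahn–Banach theorem, some $\Psi_w$ is uniformly within $\eta/2$ of $y/(y+y_0)$. Set $w_t=w(t/N)/N$. For $t\ge1$ and $a\in[0,1]$ we have $0\le e^{-at}-(1-a)^t\le1/t$. Moreover $x\mapsto e^{-xy}$ is monotone with values in $[0,1]$, so the Riemann sums for $\Psi_w(y)$ converge uniformly in $y$. Thus $\psi(a)-\Psi_w(Na)\to0$ uniformly in $a$. $\square$

### 6.2 Estimation of the canonical indices

We return to the general pair $(Z,Z')$ of Section 4.

**Proposition 6.2.** *For every integer $\mu\ge8$ there is $d_0$ with the following property. If $M\ge d\ge d_0$, then from $\mu M$ copies of $Z$ and $2M$ copies of $(Z,Z')$ one can build a decreasing vector $\hat s$ such that*
$$\mathbb E\|\hat s-s(C)\|_1\lesssim d\,e^{-\mu}+\mu\tau .$$

*Proof.* Take $N=M$ and use case (b) of Proposition 4.1, for which $a_*=1/(102\mu^3M)$.

**Step 1: regularization.** Put $\rho=a_*e^{-\mu}$ and $s^\rho=s(\Gamma(A+\rho I,B))$. Apply (1) with $D=A(A+\rho I)^{-1}$. This gives
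$$\|s^\rho-s(\Gamma(A,B))\|_1\le2\sum_j\frac\rho{a_j+\rho}\le2b+2d\,e^{-\mu}.$$
By Proposition 4.1, it is now enough to estimate $s^\rho$ with expected $\ell^1$ error at most $d\,e^{-\mu}$, conditionally on the first sample.

**Step 2: estimation of a transform.** For $0\le x\le1/2$, let
$$F(x)=\sum_{j=1}^d\frac{s_j^\rho}{1-xs_j^\rho}=\operatorname{Tr}\big(B(A+\rho I-xB)^{-1}\big).$$
The matrices $A_i^x=(A_i-xB_i)/2$ and $B_i^x=B_i/4$ satisfy (3). In terms of their means $A^x$ and $B^x$,
$$F(x)=2\operatorname{Tr}\Big(\Gamma(A^x,B^x)\,A^x\big(A^x+\tfrac\rho2I\big)^{-1}\Big).$$
The number $y_0=N\rho/2$ depends only on $\mu$. Take the weights of Lemma 6.1 for this $y_0$ and some $\eta>0$. Let $\hat F(x)$ be twice the statistic $\Theta$ computed from the pairs $(A_i^x,B_i^x)$. By Lemma 4.2, for every $x$,
$$\frac1d\,\mathbb E|\hat F(x)-F(x)|\le2\eta+\frac{4\omega}{\sqrt d}.\tag{11}$$

**Step 3: inversion of the transform.** Let $\hat s$ be a measurable minimizer, among decreasing vectors in $[-1,1]^d$, of
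$$\int_0^{1/2}\Big|\hat F(x)-\sum_j\frac{\hat s_j}{1-x\hat s_j}\Big|\,dx .$$
The vector $s^\rho$ is a competitor. So the transforms of $\hat s$ and $s^\rho$ are at $L^1$ distance at most $2\|\hat F-F\|_{L^1}$.

Now consider the map sending a probability measure $\nu$ on $[-1,1]$ to the function $x\mapsto\int\frac s{1-xs}\,\nu(ds)$ in $L^1[0,1/2]$. It is continuous for the Wasserstein distance $W_1$. It is injective, because the Taylor coefficients of the function are the moments of $\nu$. Its domain is compact, so its inverse is uniformly continuous.

The $W_1$ distance between the empirical measures of $\hat s$ and $s^\rho$ is $\|\hat s-s^\rho\|_1/d$, which is at most $2$. Choose $\eta$ small and then $d_0$ large, both depending only on $\mu$. By (11) and Markov's inequality, the expectation of this distance is at most $e^{-\mu}$. $\square$

**Proof of the upper bounds in Theorem 3.2.** They are trivial for $\lambda<13$. Otherwise apply Proposition 6.2 with $\mu=\lfloor\lambda\rfloor-5$, $d=k+1$ and $M=L+1$. For large $k$ this takes $(\mu+4)(L+1)\le\lambda L$ runs. Remove the first coordinate of $\hat s$, and clip the others to $[0,1]$. By (2), for every model,
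$$\mathbb E\,\frac1k\sum_{j=1}^k|\hat s_j-s_j|\lesssim e^{-\lambda}+\lambda\tau_L .$$
The bound for Lipschitz $\varphi$ follows by substitution. $\square$

**Remark 6.1.** The design above consists mostly of unpaired runs, and this is necessary. In Lemma 5.1, the two members of a Pick and Freeze pair use the same cell. So if all $n=\lambda L$ runs are arranged in such pairs, Proposition 5.2 applies with $n/2$ in place of $n$. Together with Proposition 6.2, this shows that for large $k$ the minimax risk under that design is of order $e^{-\lambda/2}$, the square root of the optimal risk.

**Remark 6.2.** Proposition 6.2 also applies to the canonical correlations of two arbitrary centered random vectors $U$ and $V$ with invertible covariances. With independent random signs $\zeta$ and $\xi$, take $Z=\zeta\,(U,\xi V)$ and $Z'=\xi Z$. These two vectors have the same law, and $s(C)$ consists of the canonical correlations, their opposites and zeros. Suppose that the two leverages add up to at most $M$. Then, in high dimension, $\lambda M$ observations estimate this vector with mean error $O(e^{-\lambda})$ per coordinate.

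**Remark 6.3.** The threshold $k_0$ in Theorem 3.2 comes from a compactness argument and is not explicit. When $n/L$ is of order $\log k$, Theorem 3.1 still determines the cost of $T^{\bf u}$ up to absolute constants, but we do not know whether $c$ can be taken equal to $1$.

## References

[1] N. Agarwal, B. Bullins and E. Hazan. Second-order stochastic optimization for machine learning in linear time. *J. Mach. Learn. Res.* 18, 2017.

[2] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48, 2002.

[3] Z. Bao, J. Hu, G. Pan and W. Zhou. Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Ann. Statist.* 47, 2019.

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] K. Campbell, M. D. McKay and B. J. Williams. Sensitivity analysis when model outputs are functions. *Reliab. Eng. Syst. Saf.* 91, 2006.

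[6] C. Chun, S. Chung and D. D. Lee. Estimating the spectral moments of the kernel integral operator from finite sample matrices. *AISTATS*, 2025. arXiv:2410.17998.

[7] A. Cohen, M. A. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 2013.

[8] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[9] M. Dereziński, Z. Liao, E. Dobriban and M. W. Mahoney. Sparse sketches with small inversion bias. *COLT*, 2021.

[10] F. Gamboa, A. Janon, T. Klein and A. Lagnoux. Sensitivity analysis for multidimensional and functional outputs. *Electron. J. Stat.* 8, 2014. arXiv:1311.1797.

[11] Y. Han, J. Jiao and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018. arXiv:1802.08405.

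[12] A. Janon, T. Klein, A. Lagnoux, M. Nodet and C. Prieur. Asymptotic normality and efficiency of two Sobol index estimators. *ESAIM Probab. Stat.* 18, 2014.

[13] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017. arXiv:1602.00061.

[14] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[15] M. Lamboni, H. Monod and D. Makowski. Multivariate sensitivity analysis to measure global contribution of input factors in dynamic models. *Reliab. Eng. Syst. Saf.* 96, 2011.

[16] L. Liu, R. Mukherjee, W. K. Newey and J. M. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

[17] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.

[18] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.* 164, 1999.

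[19] Y. Sao, O. Roustant and G. de Freitas Maciel. Fast pick-freeze estimation of Sobol' sensitivity maps using basis expansions. arXiv:2412.08224.

[20] I. M. Sobol. Sensitivity estimates for nonlinear mathematical models. *Math. Modeling Comput. Experiment* 1, 1993.

[21] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[22] K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8, 1980.

[23] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.
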